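# FINITE TERMINATION ON CONIC FUNCTIONS WITH FEW DISTINCT EIGENVALUES

Claude

*Autonomous unpublished manuscript*

*Summary.* The conjugate gradient method minimizes a strictly convex quadratic function in $d$ steps if its Hessian matrix has $d$ distinct eigenvalues. The paper finds the corresponding number for conic functions, up to an additive constant. Suppose that the numerator has a positive definite Hessian matrix with at most $d$ distinct eigenvalues and that the minimizer is unique. Then, in exact arithmetic, $\lfloor(5d+4)/3\rfloor$ evaluations of the value and the gradient suffice from almost every starting point. In dimension $n\ge 2d^2$, every algorithm, even a randomized one, needs at least $5d/3-4$ evaluations on some such function.

*Keywords:* Conic functions, finite termination, Krylov subspaces, oracle complexity.

*AMS classification:* 65K05, 65F10, 68Q17.

## 1. INTRODUCTION

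The method of Hestenes and Stiefel [10] has two termination properties. It minimizes a strictly convex quadratic function of $n$ variables in $n$ steps, and it needs only $d$ steps if the Hessian matrix has $d$ distinct eigenvalues. The first property was carried over to the conic functions of Davidon [5] by Gourgeon and Nocedal [8] and by Lukšan [11], [12]. We ask what becomes of the second. How many evaluations are needed to minimize $\tilde F/l^2$, with $\tilde F$ quadratic and $l$ affine, if the Hessian matrix $G$ of $\tilde F$ has $d$ distinct eigenvalues?

For small $d$ this is the singular case of [11, Section 3], which is resolved there by two cycles of projected conjugate gradients. The restriction of $G$ to a hyperplane can have $2d-1$ distinct eigenvalues, so this gives the bound $4d+O(1)$. Solving two linear systems with the matrix $G$ gives $2d+O(1)$. The same factor 2 occurs in Farrell's bound [7] for Krylov methods after a rank-one update, and we know of no smaller bound.

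We show that the right factor is $5/3$, provided that the starting point may be chosen at random and the dimension is large. The algorithm uses the fact that two Krylov sequences produce three moment sequences with a common recurrence. Savings of this kind are known from the decoding of Reed–Solomon codes [2], [15] and from simultaneous rational reconstruction [9]. Minimal polynomials are recovered from block moments in [4].

The lower bounds of Nemirovsky [14], Dereziński et al. [6] and Shamir [16] concern approximate solution of linear systems and do not give the present constant. A count of parameters does not give it either, because a method can mix its Krylov sequences with coefficients that depend on the moments already observed. Most of the paper is needed to show that such mixing saves at most a bounded number of evaluations.

Section 2 reduces the problem to products with $G$, and Section 3 gives the algorithm. Section 4 studies adaptively generated moments, and Section 5 deduces the lower bound. Section 6 treats related problems, including rank-one updates, and the case of known eigenvalues.

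## 2. CONIC FUNCTIONS AND THEIR MINIMIZERS

Let $d\ge2$. We denote by $\mathcal C_d$ the class of functions

$$F(x)=\frac{\tilde F(x)}{l^2(x)},\qquad x\in X=\{x\in R^n: l(x)>0\},$$

such that $l$ is affine, $\tilde F$ is quadratic with a positive definite Hessian matrix $G$ having at most $d$ distinct eigenvalues, and $F$ has a unique minimizer $x^*$ in $X$. To provide admissible starting points, we also require that $X$ contain the unit ball. The gradients $g,\tilde g,c$ of $F,\tilde F,l$ satisfy

$$\tilde g=l^2g+2lFc. \tag{2.1}$$

An algorithm knows only $n$ and $d$. An *evaluation* at $x$ returns $F(x)$ and $g(x)$, or reports that $x\notin X$. Arithmetic is exact. The points of evaluation and the output may be arbitrary Borel functions of the previous answers and of a random seed.

**Lemma 2.1.** *Let $F\in\mathcal C_d$. Then $\tilde F>0$ wherever $l=0$. If $l(x_0)=1$ and $b=\tilde g(x_0)$, then*

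$$x^*=x_0+G^{-1}(\lambda c-b),\qquad \lambda=\frac{2F(x_0)-b^TG^{-1}b}{1-b^TG^{-1}c}. \tag{2.2}$$

Proof. The quadratic function $\tilde F-F(x^*)l^2$ has a strict local minimum, equal to zero, at $x^*$. It is therefore positive elsewhere, which proves the first assertion.

By (2.1), $\tilde g(x^*)=\lambda c$ with $\lambda l(x^*)=2\tilde F(x^*)$. Thus $x^*=\tilde x+\lambda G^{-1}c$, where $\tilde x=x_0-G^{-1}b$, and substitution gives $\lambda l(\tilde x)=2\tilde F(\tilde x)$. The first assertion excludes $l(\tilde x)=0$, and (2.2) follows. □

The next lemma is essentially [11, Lemma 2.2], with a check that it never degenerates in $\mathcal C_d$.

**Lemma 2.2.** *Let $F\in\mathcal C_d$ be scaled so that $l(x_0)=1$. Evaluations at three different points $x_0$, $x_0+\alpha_1s$, $x_0+\alpha_2s$ of $X$ determine $b$, $c$ and $Gs$. Each further product $Gv$ costs one evaluation.*

Proof. We have $F(x_0+\alpha s)=q(\alpha)/(1+\beta\alpha)^2$, where $\beta=c^Ts$, $q$ has degree two, and $q(-1/\beta)>0$ if $\beta\ne0$. A quotient of two quadratic polynomials is determined by its values and derivatives at three points. Hence $\beta$ is known, and so are the values $l_i=1+\beta\alpha_i$. By (2.1),

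$$\alpha_iGs-2(l_iF_i-F_0)c=l_i^2g_i-g_0,\qquad i=1,2.$$

The determinant of this system for $Gs$ and $c$ is a nonzero multiple of the second divided difference of $q(\alpha)/(1+\beta\alpha)$. That difference equals $\beta^2q(-1/\beta)/(l_1l_2)$ if $\beta\ne0$, and $s^TGs/2$ otherwise, so it is positive. Once $c$ is known, (2.1) converts each evaluation into a value of $\tilde g$. □

## 3. THE BASIC METHOD

Put $k=\lfloor(2d+1)/3\rfloor$ and $e=2k+1-d$. Then

$$k\le d-1,\qquad d-k\le e,\qquad d\le3e. \tag{3.1}$$

**Lemma 3.1.** *Let $G$ be positive definite with at most $d$ distinct eigenvalues, and let $c,Gc,\dots,G^{k-1}c$ be linearly independent. For almost every $b$, each polynomial $\pi$ satisfying*

$$b^TG^i\pi(G)b=b^TG^i\pi(G)c=c^TG^i\pi(G)c=0,\qquad 0\le i<e, \tag{3.2}$$

*satisfies $\pi(G)=0$.*

Proof. Let $t_j$ be the distinct eigenvalues, and let $b_j,c_j$ be the projections of $b,c$ on the eigenspaces. Then (3.2) is a linear system for the numbers $\pi(t_j)$ with three groups of rows,

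$$(t_j^i\,b_j^Tb_j)_j,\qquad (t_j^i\,b_j^Tc_j)_j,\qquad (t_j^i\,c_j^Tc_j)_j .$$

It suffices to find a maximal minor which is a nonzero polynomial in $b$.

At most $d-k$ of the vectors $c_j$ vanish. By (3.1), we can divide the subscripts into sets $J_1,J_2,J_3$ of size at most $e$ so that $c_j\ne0$ outside $J_1$. Take the first $|J_1|$, $|J_2|$ and $|J_3|$ rows of the respective groups. Let $b_j$ be $\beta_j$ times a unit eigenvector, chosen along $c_j$ when $c_j\ne0$.

In the Laplace expansion of the minor, the monomial $\prod_{J_1}\beta_j^2\prod_{J_2}\beta_j$ comes from just one partition of the columns. Up to sign, its coefficient is the product of three Vandermonde determinants and $\prod_{J_2}\|c_j\|\prod_{J_3}\|c_j\|^2$. This is not zero. □

**Algorithm 3.1.**

*Step 1:* Choose $x_0$ in the open unit ball and evaluate there. Stop if $g(x_0)=0$. Otherwise apply Lemma 2.2 with $s=-g(x_0)$ and two further points of the ball.

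*Step 2:* Compute $G^ic$ for $i<k$. If these vectors are independent, go to Step 3. Otherwise compute $G^ib$ for $i\le d$, obtain $G^{-1}c$ and $G^{-1}b$ from the first linear dependence in each sequence, and return (2.2).

*Step 3:* Compute $G^kc$ and $G^ib$ for $i\le k$. By inner products, form $b^TG^ib$, $b^TG^ic$ and $c^TG^ic$ for $i\le2k$.

*Step 4:* Find a solution of (3.2) with $\deg\pi\le d$ and $\pi(0)=1$. Set $p(t)=(1-\pi(t))/t$, and compute $\lambda$ from (2.2) with $p(G)$ in place of $G^{-1}$.

*Step 5:* Set $w=\lambda c-b$. Form $G^iw$ for $i\le k$ from the stored vectors, and compute $G^iw$ for $k<i<d$. Return $x_0+p(G)w$.

*Comments.* 1) The algorithm uses no line search and stores $O(d)$ vectors.

2) The saving occurs in Step 5. Once $\lambda$ is known, one sequence replaces two.

3) Moment equations can be badly conditioned, and we make no claim about rounding errors.

**Theorem 3.1.** *For every $F\in\mathcal C_d$ and almost every $x_0$, Algorithm 3.1 returns $x^*$ after at most $\lfloor(5d+4)/3\rfloor$ evaluations.*

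Proof. The system in Step 4 involves moments of order at most $e-1+d=2k$, and the normalized minimal polynomial of $G$ solves it. For a fixed representation of $F$, the map $x_0\mapsto\tilde g(x_0)$ is affine and invertible. Rescaling to $l(x_0)=1$ only multiplies the rows in Lemma 3.1 by positive numbers. Hence $p(G)=G^{-1}$ for almost every $x_0$, and Lemma 2.1 shows that the output is correct.

Either branch uses at most $k+d-1$ products. One of them is free, since $Gb=2F(x_0)Gc-Gs$. Together with Step 1, this makes $k+d+1$ evaluations. □

## 4. ADAPTIVELY GENERATED MOMENTS

Let $M=R[t]^r$, with standard basis $e_1,\dots,e_r$, and let $S^2M$ be its symmetric square over $R[t]$. In Section 5, multiplication by $t$ will represent multiplication by $G$, and a real linear functional $m$ on $S^2M$ will give the inner products. We call its values *moments*.

A *state* is a real space

$$W=\operatorname{span}\{t^iu_\alpha: 0\le i\le k_\alpha,\ 1\le\alpha\le r\},$$

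where $u_1,\dots,u_r$ is a basis of $M$. We say that it consists of *chains* with generators $u_\alpha$ and lengths $k_\alpha\ge0$. The products of its elements span

$$V(W)=\operatorname{span}\{t^iu_\alpha u_\beta:0\le i\le k_\alpha+k_\beta\}.$$

A *step* adjoins to $W$ an element $tu\notin W$ with $u\in W$. The result is again a state, by the usual update of a reduced basis (cf. [1]). Indeed, let $\gamma_\beta$ be the coefficient of $t^{k_\beta}u_\beta$ in $u$, and let $\alpha$ be the first of the shortest chains with $\gamma_\alpha\ne0$. Replace $u_\alpha$ by

$$\sum_\beta(\gamma_\beta/\gamma_\alpha)\,t^{k_\beta-k_\alpha}u_\beta, \tag{4.1}$$

which leaves $W$ unchanged, and then increase $k_\alpha$ by one. The dimension of $V(W)$ grows by $r+1$. By (4.1), *if some chains are strictly longer than all the others, a step does not change the submodule they generate.*

We call $W$ *regular* for $m$ if no nonzero $q\in S^2M$ satisfies

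$$t^{d-2}q\in V(W),\qquad m(t^iq)=0\quad(0\le i\le d-2). \tag{4.2}$$

**Lemma 4.1.** *Let $r=2$ and let $W_0$ be a state with lengths $k_1^0\ge k_2^0$. Let $m$ have prescribed values on $V(W_0)$ and independent standard normal values on the remaining elements $t^iu_\alpha u_\beta$, $\alpha\le\beta$. Let $W_0\subset\dots\subset W_T$ be steps such that $W_{j+1}$ is a Borel function of $W_0,\dots,W_j$ and of the moments on $V(W_j)$. Then the following holds almost surely. If $m(u^2)>0$ for all nonzero $u\in W_T$, and the lengths $k_1\ge k_2$ of $W_T$ satisfy*

$$2k_1+k_2+k_2^0\le2d-9, \tag{4.3}$$

*then $W_T$ is regular.*

The proof takes a solution of (4.2) and modifies the system one constraint at a time. At about half of these moves, one number is determined by the others, much as in shift-register synthesis [13]. This happens more often than the free coefficients of the steps can account for.

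Proof. Suppose that the two conditions hold and that $W_T$ is not regular.

(a) *Coordinates.* Let $\mathcal O$ be the ring of rational functions of degree at most zero, a discrete valuation ring. A state corresponds to the lattice $E=\mathcal Ot^{k_1}u_1+\mathcal Ot^{k_2}u_2$, with $W=E\cap M$ and $V(W)=S^2E\cap S^2M$. The steps are exactly the enlargements of $E$ of colength one. Let $E_j$ correspond to $W_j$, and let $y$ be the largest integer with $t^yE_0\subset E_T$. The quotient $E_T/t^yE_0$ is cyclic, of some length $h$.

Let $\varepsilon_1,\varepsilon_2$ be the basis vectors $t^{k_\alpha^0}u_\alpha$ of $E_0$, in a suitable order. Then $E_T=t^yE^{(h)}$, where

$$E^{(i)}=\mathcal Ot^iv+\mathcal Ow,\qquad v=\varepsilon_1+\theta\varepsilon_2,\quad w=\varepsilon_2,\quad \theta=\sum_{i=1}^h\theta_it^{1-i}.$$

The lattice $E^{(i)}$ determines, and is determined by, the real numbers $\theta_1,\dots,\theta_i$. As $j$ increases, $E_j+t^yE_0$ runs through all the lattices $t^yE^{(i)}$, $0\le i\le h$.

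Put $\sigma=k_1^0+k_2^0$. The chain lengths of $E^{(i)}$ have sum $\sigma+i$. Their absolute difference $\iota_i$ satisfies

$$\iota_0=k_1^0-k_2^0,\qquad \iota_h=k_1-k_2,\qquad |\iota_{i+1}-\iota_i|=1. \tag{4.4}$$

We write $q=q_2v^2+q_1vw+q_0w^2$ for $q\in S^2M$. The $q_\nu$ are Laurent polynomials, and $[t^i]q_\nu$ denotes a coefficient.

(b) *Moves.* For integers $s,D_2,D_1,D_0$, put

$$Q=\{q\in S^2M:\deg q_\nu\le D_\nu-s+1,\ \nu=0,1,2\},$$

$$K=\{q\in Q:m(t^iq)=0,\ 0\le i<s\}.$$

The right and left nullities of this system are $a=\dim K$ and $a'=s-\dim Q+a$. We start with

$$s=d-1,\qquad (D_2,D_1,D_0)=(2h+2y,\ h+2y,\ 2y).$$

Then $K$ is the solution space of (4.2), so $a\ge1$. By (4.3), $\dim Q=\sum_{\alpha\le\beta}(k_\alpha+k_\beta-d+3)_+\le d-1$, so $a'\ge1$ too.

There are three kinds of moves:

- *Cut $\nu$* decreases $D_\nu$ by one.
- *Drop* decreases $s$ and all the $D_\nu$ by one. It keeps $Q$ and removes the last equation.
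- *Widen* increases $D_0$ by one.

At each stage we offer a pair of moves. Phase I lasts until $D_1=D_0$ for the first time. In it we put $L=D_1-D_0$ and $\rho=D_0+2L-D_2$, and offer

- (cut 2, drop) if $\rho\le1$,
- (cut 1, drop) if $\rho=2$ and $D_0=2y$,
- (cut 1, widen) if $\rho=2$ and $D_0<2y$.

Afterwards, in Phase II, we put $L=0$ and offer (cut $\nu$, drop), where $\nu$ is the largest subscript with $D_\nu=D_0$. In this phase the triple is always $(D,D,D)$, $(D-1,D,D)$ or $(D-1,D-1,D)$. In both phases $D_0\le2y$, the number $L$ never increases, and

$$(D_0+2L,\ D_0+L,\ D_0)-(D_2,D_1,D_0)\ \text{ is nonnegative, with sum at most }2. \tag{4.5}$$

Let $K^-\subset K\subset K^+$ be the kernels that would result from the first and the second move of the pair. Then $K^-=K\cap\ker\psi^-$ and $K=K^+\cap\ker\psi^+$, where

$$\psi^-(q)=[t^{D_\nu-s+1}]q_\nu,\qquad \psi^+(q)=\begin{cases}m(t^{s-1}q)&\text{for drop},\\ [t^{D_0-s+2}]q_0&\text{for widen}.\end{cases}$$

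If $K^-=K$, we cut. Otherwise, if $K^+\ne K$, we make the second move. In the remaining case, called *critical*, we cut if $a\ge2$ and make the second move if $a=1$. Thus $a\ge1$ always. The number $a'$ can decrease only in a critical move with $a=1$, and then only by one.

We continue while $D_2\ge1$ and $a'\ge1$. The process stops, since one of any four consecutive moves decreases $D_2$. Put

$$\chi=D_2+D_1+D_0+3(\sigma-s+2),\qquad S=2a+s-\chi.$$

A critical move decreases $S$ by one, and any other move increases it by one. Suppose that so far $A$ moves have decreased $D_2$ and $B$ moves have not, and that $C$ of all these moves were critical. From the initial value of $S$ we obtain

$$S\ge4d-8-3(k_1+k_2)+A+B-2C. \tag{4.6}$$

(c) *The number of critical moves.* We claim that almost surely, at every stage,

$$C\le h-i,\qquad\text{where } i=\max(0,\lfloor D_2/2\rfloor-y). \tag{4.7}$$

Let $j$ be the first time with $E_j+t^yE_0=t^yE^{(i)}$. There are finitely many possibilities for $h,y,j$, the order of $\varepsilon_1,\varepsilon_2$, and the list of moves with the critical ones marked. Fix one of them, and condition on the states and moments up to time $j$. This fixes $\theta_1,\dots,\theta_i$.

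We need $m$ only on the finite-dimensional space $S^2(t^{h+y}E_0)\cap S^2M$. There it has a density on the affine space $\mathcal A$ of functionals with the known values on $V(W_j)$. Let

$$Z\subset R^{h-i}\times\mathcal A$$

be the semialgebraic set of points $(\theta_{i+1},\dots,\theta_h,m)$ for which, at each marked move, $\psi^+$ vanishes on $K^+$ and $\psi^-$ does not.

To each marked move we attach a transformation with a real parameter $\tau$, using the values of $D_\nu$ and $L$ just before that move. For the pair (cut $\nu$, drop), it keeps $\theta$ and replaces $m(q)$ by $m(q)+\tau[t^{D_\nu}]q_\nu$. For (cut 1, widen), it keeps $m$ and replaces $\theta_L$ by $\theta_L-\tau$. In the latter case $q_2$ is unchanged, and

$$q_1\mapsto q_1+2\tau t^{1-L}q_2,\qquad q_0\mapsto q_0+\tau t^{1-L}q_1+\tau^2t^{2-2L}q_2. \tag{4.8}$$

These transformations have three properties.

(i) *Each preserves $K^+$ and $\psi^-$ of its own move and replaces $\psi^+$ by $\psi^++\tau\psi^-$.* For the first kind this follows from the degree bounds in $Q$. For the second it follows from (4.8), since $D_2-D_1=L-2$ and $D_1-D_0=L$.

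(ii) *Each preserves $K^+,\psi^-,\psi^+$ of every later move.* For the first kind, all later values of $D_\nu$ are smaller, so the moments involved do not change. For the second kind, the later differences $D_2-D_1$ and $D_1-D_0$ are at most $L-1$. Hence (4.8) preserves the later degree bounds, widened or not, and the later functionals $\psi^+$. When cut 1 is offered later, we have $D_2-D_1<L-1$. When cut 0 is offered, we have $D_2=D_1=D_0-1$. So $\psi^-$ is preserved as well.

(iii) *Each maps $R^{h-i}\times\mathcal A$ into itself.* If $i=0$, then $j=0$ and $\deg q_\nu\le0$ on $V(W_0)$, whereas each transformation of the first kind has $D_\nu\ge1$. Let $i\ge1$. On $V(W_j)$ we have $\deg q_2\le2i+2y$ and $\deg q_1\le i+2y$. All moves so far ended with $D_2\ge2i+2y$, so they belong to Phase I. Those offering cut 2 began with $D_2>2i+2y$. Those offering cut 1 had $D_2=D_0+2L-2$, whence $L>i$. Their transformations therefore either change $\theta_L$ with $L>i$, or use the coefficient of $q_1$ of order $D_1=L+2y>i+2y$.

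Now apply the $C$ transformations to a point of $Z$, in the order of the moves, with parameters $\tau_1,\dots,\tau_C$. By (i) and (ii), at the resulting point the last marked move has $\psi^+=\tau_C\psi^-$ on $K^+$, with $\psi^-\ne0$. So we can recover $\tau_C$, undo the last transformation, and repeat. We have obtained a semialgebraic injection of $Z\times R^C$ into $R^{h-i}\times\mathcal A$. Therefore

$$\dim Z\le\dim\mathcal A+h-i-C.$$

If $C>h-i$, the projection of $Z$ to $\mathcal A$ has measure zero. This proves (4.7). Since $A=2h+2y-D_2$, it follows that

$$2C\le A+1. \tag{4.9}$$

(d) *Two estimates.* Consider a stage with $a'\ge1$. Let $f,f'$ generate the longer and the shorter chain of $E^{(L)}$, and put $\delta=\sigma+L+D_0-s+2$. By (4.5), $\chi\ge3\delta-2$, and $Q$ has codimension at most two in

$$\{p_1f^2+p_2ff'+p_3f'^2:\ \deg p_1<\delta+\iota_L,\ \deg p_2<\delta,\ \deg p_3<\delta-\iota_L\},$$

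where $p_1,p_2,p_3$ are polynomials. The multiples $pf^2$ in $Q$ are those with $\deg p<n_1$, for some nonnegative $n_1\ge\delta+\iota_L-2$.

If $p\ne0$ and $\deg p<\min(s,n_1)$, then $(pf)^2\in V(W_T)$. Hence $pf\in W_T$ and $m(p^2f^2)>0$. Thus the columns belonging to $f^2$ have rank $\min(s,n_1)$. Since $a'\ge1$, we get $n_1<s$. Since $a\ge1$, other columns must exist, so $\delta\ge1$.

The system has rank at least $n_1$, and $\dim Q\le n_1+2\delta$. By (4.4) and (4.5),

$$a+a'\le s+2\delta-n_1\le\sigma+L+D_0+4-\iota_L\le2k_2^0+D_2+6. \tag{4.10}$$

On the other hand, $\dim Q\le3\delta+\iota_L\le\chi+\iota_L+2$. Every move that decreases $L$ is counted in $B$, so $\iota_L\le k_1-k_2+B$. By (4.6), (4.9) and (4.3),

$$a+a'=S+\chi-\dim Q\ge4d-11-4k_1-2k_2\ge2k_2^0+7. \tag{4.11}$$

(e) *Conclusion.* At any stage with $a'\ge1$, (4.10) and (4.11) give $D_2\ge1$, so another move is made. They also show that $a=1$ implies $a'\ge2$, so $a'\ge1$ after that move. The process therefore never stops, contrary to (b). □

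## 5. THE LOWER BOUND

We use the functions

$$F(x)=\frac{1+b^Tx+\frac12x^TGx}{(1+c^Tx)^2}. \tag{5.1}$$

Suppose that $G$ has $d$ distinct eigenvalues in $[1,2]$ and that $\|b\|,\|c\|<1$. Then $\tilde F$ and $l$ are positive at $\tilde x=-G^{-1}b$. The Cauchy–Schwarz inequality gives

$$l^2(x)\le2\tilde F(x)\left(\frac{l^2(\tilde x)}{2\tilde F(\tilde x)}+c^TG^{-1}c\right),$$

with equality at exactly one point, which lies in $X$. So $F\in\mathcal C_d$.

If $b$ and $c$ are disclosed, an evaluation of (5.1) can be computed from one product $Gx$. It therefore suffices to consider algorithms that know $b,c$, ask for $N$ products, and try to return $G^{-1}(\lambda c-b)$.

Put $r=N+3$, $z_1=b$, $z_2=c$, and let $z_3,\dots,z_r$ be independent standard normal vectors. In a *span algorithm*, each query and the output are linear combinations of $z_1,\dots,z_r$ and the previous answers. The coefficients depend only on the Gram matrix of these vectors and on an independent seed. The following reduction is of the kind used in [3] and [14].

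**Lemma 5.1.** *For every algorithm with $N$ products there is a span algorithm with $N$ products whose probability of success on $(G,b,c)$ equals that of the original algorithm on $(OGO^T,Ob,Oc)$, where $O$ is a uniformly distributed orthogonal matrix.*

Proof. Generate $O$ only as it is needed. Suppose that it is known on a subspace $U$. When $b$, $c$ or an answer lies outside $U$, map its normalized component in $U^\perp$ to a uniform unit vector of $(OU)^\perp$, drawn from the seed. When a query or the output of the original algorithm lies outside $OU$, take its normalized component in $(OU)^\perp$. Declare this to be the image of the normalized component in $U^\perp$ of the next unused $z_\alpha$.

Both rules give the correct conditional distribution of $O$. At most $N+1$ new vectors $z_\alpha$ are used, and all coefficients are computed from inner products and the seed. □

Let $n\ge2d^2$ and $r\le2d$. Take $G$ diagonal, with eigenvalues $t_1,\dots,t_d$ independent and uniform in $[1,2]$, each of multiplicity at least $r$. Take $b,c$ independent and standard normal. Let $\Gamma_i$ be the Gram matrix of the projections of $z_1,\dots,z_r$ on the $i$-th eigenspace. The parameter

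$$\omega=(t_1,\dots,t_d,\Gamma_1,\dots,\Gamma_d)$$

has a density, and each $\Gamma_i$ is almost surely positive definite.

An element $\sum p_\alpha e_\alpha\in M$ represents the vector $\sum p_\alpha(G)z_\alpha$. It represents zero exactly when it is divisible by $\mu=\prod(t-t_i)$. Regarding $\Gamma_i$ as a functional on $S^2R^r$, we obtain the inner products from

$$m(q)=\sum_{i=1}^d\Gamma_i(q(t_i)). \tag{5.2}$$

Fix the seed of a span algorithm and ignore the queries that do not enlarge its state. It generates steps $W_0\subset W_1\subset\dots$, starting from $W_0=R^r$. Its *transcript* at time $j$ lists the moments on $V(W_0)$ and, for each step so far, the chain lengthened and the $r+1$ new moments. This transcript determines $W_{j+1}$. We extend the rules of the algorithm arbitrarily to transcripts that cannot occur.

**Lemma 5.2.** *Let $3\kappa\le2d-10$, and call a state short if its ordered lengths $k_1\ge k_2\ge\dots$ satisfy $k_1+k_3\le\kappa$. Almost surely on the event that $W_j$ is short, the triple*

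$$(b^TG^{-1}b,\ b^TG^{-1}c,\ c^TG^{-1}c) \tag{5.3}$$

*has a conditional density given the transcript at time $j$.*

Proof. (a) Suppose that the differential of (5.2) with respect to $\omega$ vanishes for a fixed $q$, which may contain the power $t^{-1}$. Then $q(t_i)=0$ and $\Gamma_i(q'(t_i))=0$ for all $i$.

If $q\in V(W_{j+1})$, write $q=\mu\bar q$. If $q\in V(W_j)+t^{-1}V(W_0)$, write $tq=\mu\bar q$. In both cases $t^{d-2}\bar q\in V(W_j)$ and $\Gamma_i(\bar q(t_i))=0$ for all $i$, so $\bar q$ solves (4.2). Thus, when $W_j$ is regular, the moments on a basis of either space have independent differentials.

(b) We use a standard consequence of the coarea formula. Let a random point have a density on a manifold, and let a smooth map be almost surely a submersion at that point. Then the image has a density, and the conditional distributions have densities on the regular parts of the level sets.

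Fix the sequence of chains lengthened up to time $j$, with $W_j$ short. All earlier states are then short. We prove by induction that, on this event, the transcript has a density, $\omega$ has a conditional density on the regular part of its level set, and $W_j$ is almost surely regular.

The first two assertions hold for $j=0$, since $V(W_0)$ contains no nonzero multiple of $\mu$. They pass to the next time by (a), because the next step is fixed once we condition on the transcript. It remains to deduce regularity from the first assertion.

(c) Number the chains by their lengths in $W_j$. Since $k_1<d$, we have $m(u^2)>0$ for nonzero $u\in W_j$. Since $k_1+k_3<d-2$, a solution $q$ of (4.2) involves only $u_1$ and $u_2$. If $k_2=k_3$, then $q=pu_1^2$ with $\deg p\le k_1$. In that case $m((pu_1)^2)=0$, and $q=0$.

Let $k_2>k_3$, and let $j_0$ be the first time when chains 1 and 2 are both longer than the final value $k_3$. The shorter of them then has length $k_2^0=k_3+1$. From that time on they generate a fixed module $M'$.

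Fix the transcript at time $j_0$ and continue the algorithm with artificial answers. Take the new moments in $S^2M'$ from a normal functional as in Lemma 4.1, and let all other new moments be independent standard normal numbers. The resulting answers have an everywhere positive density. After conditioning on the second group, Lemma 4.1 applies in $M'$, because

$$2k_1+k_2+k_2^0\le3\kappa+1\le2d-9.$$

Hence the transcripts with a positive definite Gram matrix and an irregular final state form a Lebesgue null set. This completes the induction.

Finally, (5.3) consists of the moments of $t^{-1}e_1^2$, $t^{-1}e_1e_2$, $t^{-1}e_2^2$, which are independent modulo $V(W_j)$. One more application of (a) and (b) proves the lemma. □

**Theorem 5.1.** *Let $n\ge2d^2$ and $N<5d/3-4$. For every randomized algorithm using at most $N$ evaluations, there is a function $F\in\mathcal C_d$ whose minimizer it returns with probability zero.*

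Proof. Put $\kappa=N-d+1$, so that $3\kappa\le2d-10$. Suppose that a span algorithm with a fixed seed succeeds on the random problem above. Its output $x$ lies in the final state and satisfies

$$tx-(\lambda e_2-e_1)\in\mu M.$$

Expand this element in the final generators. The coefficient of $u_\alpha$ has degree at most $k_\alpha+1$, so it vanishes unless $k_\alpha\ge d-1$. Since $N<2d-2$, at most one chain is so long. Setting $t=0$, we see that such a chain exists and that its generator $u$ satisfies

$$\lambda e_2-e_1\in R\,u(0). \tag{5.4}$$

The other chains have total length at most $\kappa$.

The initial state is short and the final state is not. Let $W_j$ be the last short state. In $W_{j+1}$ we have $k_1>\kappa-k_3$, and $\kappa-k_3$ is at least the final length of the second longest chain. So the longest chain of $W_{j+1}$ remains strictly the longest, and its generator is already $u$.

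By (5.4), $\lambda$ equals a number computed from the transcript at time $j$. The level sets of $\lambda$, as a function of (5.3), have measure zero. By Lemma 5.2, this equality has probability zero for each $j$.

Lemma 5.1 and Fubini's theorem now show that the original algorithm almost surely fails on almost every rotated problem. With positive probability $\|b\|,\|c\|<1$, and then the problem belongs to $\mathcal C_d$. □

For deterministic algorithms that must succeed on every function of $\mathcal C_d$, Theorem 5.1 still applies. Computing both Krylov sequences in full gives the upper bound $2d+2$. We do not determine the sharp factor in that setting.

## 6. FURTHER EXTENSION

Denote the triple (5.3) by $(\gamma_1,\gamma_2,\gamma_3)$. Suppose that $b$ and $c$ are given, that $G$ is accessible by products, and that we seek

$$x=G^{-1}(\lambda c-b),\qquad\lambda=\Lambda(\gamma_1,\gamma_2,\gamma_3). \tag{6.1}$$

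Here $\Lambda$ is a known Borel function, defined at least for all sufficiently small $b$ and $c\ne0$, whose level sets have measure zero.

**Theorem 6.1.** *Let $G$ range over the positive definite matrices of order $n\ge2d^2$ with at most $d$ distinct eigenvalues.*

(a) *The least number of products with which a randomized algorithm solves every problem (6.1) with probability one lies between $5d/3-4$ and $\lfloor(5d+1)/3\rfloor$.*

(b) *If the $d$ distinct eigenvalues are known in advance, this number is exactly $\lceil3(d-1)/2\rceil$, and a deterministic algorithm attains it.*

Proof. (a) The proof of Theorem 5.1 uses only the stated properties of $\Lambda$. For the upper bound, spend one product on $b'=b+Gx_0$ with $x_0$ normally distributed. Since $G^{-1}b=G^{-1}b'-x_0$, the triple (5.3) can be computed from the corresponding triple for $b'$. Steps 2–5, applied to $b'$ with $\lambda$ taken from (6.1), use at most $k+d-1$ further products.

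(b) The polynomial $p$ is now known. Steps 3 and 5 with $k=\lceil(d-1)/2\rceil$ supply the moments needed for $\lambda$ and use $k+d-1$ products.

If $N$ is smaller, then $\kappa=N-d+1$ satisfies $2\kappa+1<d$. For a short state, neither $V(W_j)$ nor $tV(W_j)+V(W_0)$ contains a nonzero multiple of $\mu$. Thus the moments in Lemma 5.2 have independent differentials with respect to the $\Gamma_i$ alone. The conclusion of that lemma holds with the eigenvalues fixed, and the proof of Theorem 5.1 applies. □

Table 1 lists some problems of the form (6.1), with $\tilde F$ and $l$ as in (5.1). The last is the model of [11, Section 5].

**Table 1**

| problem | equation for $\lambda$ |
|---|---|
| $(G+cc^T)x=-b$ | $(1+\gamma_3)\lambda=\gamma_2$ |
| minimum of $\tilde F$ subject to $c^Tx=0$ | $\gamma_3\lambda=\gamma_2$ |
| a specified stationary point of $\tilde Fl^\eta$, $\eta\ne0$ | $(2+\eta)\gamma_3\lambda^2+2(1-\gamma_2)\lambda+\eta(2-\gamma_1)=0$ |

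In particular, when a positive definite matrix is updated by a known term $cc^T$, the bound of $2d$ products from [7] can be replaced by $5d/3+O(1)$ using randomization. For $n\ge2d^2$, the factor $5/3$ cannot be lowered.

## References

[1] *B. Beckermann, G. Labahn:* A uniform approach for the fast computation of matrix-type Padé approximants. SIAM J. Matrix Anal. Appl. 15, 804–823 (1994).

[2] *D. Bleichenbacher, A. Kiayias, M. Yung:* Decoding of interleaved Reed Solomon codes over noisy data. Proc. ICALP 2003, 97–108.

[3] *S. Chewi, J. de Dios Pont, J. Li, C. Lu, S. Narayanan:* Query lower bounds for log-concave sampling. arXiv:2304.02599 (2023).

[4] *D. Coppersmith:* Solving homogeneous linear equations over GF(2) via block Wiedemann algorithm. Math. Comp. 62, 333–350 (1994).

[5] *W. C. Davidon:* Conic approximations and collinear scalings for optimizers. SIAM J. Numer. Anal. 17, 268–281 (1980).

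[6] *M. Dereziński, E. N. Epperly, R. A. Meyer:* The matrix-vector complexity of $Ax=b$. arXiv:2602.04842 (2026).

[7] *P. E. Farrell:* The number of distinct eigenvalues of a matrix after perturbation. SIAM J. Matrix Anal. Appl. 37, 572–576 (2016).

[8] *H. Gourgeon, J. Nocedal:* A conic algorithm for optimization. SIAM J. Sci. Stat. Comput. 6, 253–267 (1985).

[9] *E. Guerrini, R. Lebreton, I. Zappatore:* On the uniqueness of simultaneous rational function reconstruction. arXiv:2002.08748 (2020).

[10] *M. R. Hestenes, E. Stiefel:* Methods of conjugate gradients for solving linear systems. J. Res. Nat. Bur. Standards 49, 409–436 (1952).

[11] *L. Lukšan:* Conjugate gradient algorithms for conic functions. Aplikace matematiky 31, 427–440 (1986).

[12] *L. Lukšan:* Conjugate direction algorithms for extended conic functions. Kybernetika 22, 31–46 (1986).

[13] *J. L. Massey:* Shift-register synthesis and BCH decoding. IEEE Trans. Inform. Theory 15, 122–127 (1969).

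[14] *A. S. Nemirovsky:* Information-based complexity of linear operator equations. J. Complexity 8, 153–175 (1992).

[15] *G. Schmidt, V. R. Sidorenko, M. Bossert:* Syndrome decoding of Reed–Solomon codes beyond half the minimum distance based on shift-register synthesis. IEEE Trans. Inform. Theory 56, 5245–5252 (2010).

[16] *O. Shamir:* A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874 (2026).
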